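# Exact Asymptotic Performance Bounds for One-Bit Universal Decentralized Estimators in Sensor-Dependent Bounded Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—A fusion center estimates a parameter in $[-V,V]$ from $K$ sensors that send one bit each, without feedback. The sensor noises are independent, have zero mean, and lie in $[-U,U]$. Their pdfs are unknown and may differ. For this noise model, Xiao, Luo, and Giannakis obtained the lower bound $U^2/(4K)$ on the worst-case mean-squared error (MSE). We find the exact asymptotic minimax MSE for fixed $U$ and $V$, allowing all fusion rules. With deterministic quantizers, it is at least $\min\{U^2/4,V^2\}$ for every $K$ and converges to this value. With locally randomized quantizers, it is $(C(V/U)+o(1))U^2/K$. The function $C$ is given by a variational formula, satisfies $C(v)=(1+v)^2-\frac23v^3+O(v^4)$ as $v\to0$, and tends to $6.476\ldots$ as $v\to\infty$. The constant is unchanged if the network shares a random seed with $o(K)$ values. It falls to $1$ if the number of seed values grows faster than $K$.**

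***Index Terms*—Bayesian Cramér–Rao bound, common randomness, distributed estimation, minimax estimation, quantization, sensor network.**

## I. INTRODUCTION

Suppose that each node of a wireless sensor network can report only one bit to a fusion center (FC), and that the nodes cannot hear one another. The nodes differ in quality and surroundings, so their noise probability density functions (pdfs) are rarely known and need not agree. A decentralized estimation scheme (DES) is called universal if neither its quantizers nor its fusion rule use these pdfs. We ask for the smallest worst-case mean-squared error (MSE) of a universal DES with $K$ sensors, noise range $[-U,U]$, and parameter range $[-V,V]$.

Universal schemes were introduced by Luo [1], [2] and by Ribeiro and Giannakis [3], and the benchmark upper bound from this work is $(U+V)^2/K$. Xiao, Luo, and Giannakis [4] gave the lower bound $U^2/(4K)$ by optimizing a Cramér–Rao lower bound (CRLB) over the quantizer and the noise pdf of each sensor. Chen and Varshney [5] subsequently designed one-bit quantizers from noise moments. Identical quantizers were optimized for known noise in [6], and symmetric log-concave location families were treated in [7]. Randomized rounding is the optimal unbiased one-bit code for a single bounded number when no randomness is shared [8], and optimal unbiased codes with shared randomness are characterized in [9]. Most recently, order-optimal schemes without feedback have been found under moment constraints [10], [11]. These last results assume identically distributed samples and shared randomness, and hold up to constant factors. To our knowledge, the minimax MSE under independent noises with unequal pdfs has not been determined.

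In this paper, we determine it for fixed $U,V$ and $K\to\infty$. The answer depends on the randomness available to the quantizers.

1. For deterministic quantizers, the class considered in [4], the factor $1/K$ can be deleted from the bound $U^2/(4K)$ whenever $V\ge U/2$. The resulting bound $U^2/4$ is attained in the limit (Theorem 4).
2. If the sensors may randomize locally, the minimax MSE is asymptotic to $C(V/U)U^2/K$ (Theorem 6). This is $4C(V/U)$ times the bound of [4], a factor that rises from $4$ to about $25.9$. It is also strictly below $(U+V)^2/K$ for every $V>0$ (Proposition 10).
3. A random seed with $N$ values, shared by the sensors and the FC, does not improve this constant if $N/K\to0$. If $N/K\to\infty$, the minimax MSE is asymptotic to $U^2/K$ (Theorem 6).

The main step is the converse for randomized quantizers. We show that a slight change of a sensor's noise pdf makes its bit uninformative unless its smoothed quantizer is nearly affine across the noise range. We then show that nearly affine pieces carry essentially no more information than a family of disjoint linear ramps.

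## II. DECENTRALIZED ESTIMATION WITH UNEQUAL NOISE PDFS

Fix $U,V>0$. The sensors observe
$$x_k=\theta+n_k,\qquad k=1,\dots,K,\qquad |\theta|\le V. \tag{1}$$
The $n_k$ are independent, and $n_k$ has a zero-mean pdf $f_k$ supported in $[-U,U]$. Our lower bounds use only infinitely differentiable pdfs, so they respect the regularity assumption of [4].

The sensors and the FC may share a seed $s\in\{1,\dots,N\}$, independent of the noises, whose probabilities $w_s\ge0$ are chosen by the designer. Given the seed and the observations, the messages $m_k\in\{0,1\}$ are independent, with
$$\Pr(m_k=1\mid s,x_1,\dots,x_K)=q_{k,s}(x_k)$$
for Borel functions $q_{k,s}:\mathbb R\to[0,1]$. The FC outputs $\hat\theta=\Gamma(s,m_1,\dots,m_K)$. The whole design may depend on $K,N,U,V$. We define
$$R(K,N)=\inf_{\{w_s\},\{q_{k,s}\},\Gamma}\ \sup_{|\theta|\le V}\ \sup_{f_1,\dots,f_K}E(\hat\theta-\theta)^2. \tag{2}$$
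Thus the worst-case pdfs may depend on the DES, but not on the realized seed. The case $N=1$ is purely local randomization. We write $R_{\rm det}(K)$ for (2) when $N=1$ and each quantizer is the indicator of a set $S_k$.

Since $\Gamma$ may be biased, we use the Bayesian CRLB of van Trees [12], in the following form with a nuisance parameter. Let $\lambda(t)=\delta^{-1}\cos^2(\pi t/(2\delta))$ on $[-\delta,\delta]$.

**Proposition 1:** Let $h$ and $\xi$ be independent with pdf $\lambda$. Given $(h,\xi)$, let $m_1,\dots,m_K$ be independent bits whose means $p_k(h,\xi)$ are continuously differentiable on $[-\delta,\delta]^2$. Put $\dot p_k=(\partial_h-\partial_\xi)p_k$. Suppose that for each $k$, either $\dot p_k\equiv0$ or $0<p_k<1$ everywhere. Let $I_k=0$ in the first case and $I_k=\dot p_k^2/(p_k(1-p_k))$ in the second. Then every function $\hat h$ of the bits satisfies
$$E(\hat h-h)^2\ge\Big(\frac{2\pi^2}{\delta^2}+\sum_{k=1}^K EI_k\Big)^{-1}. \tag{3}$$

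*Proof:* Applying $\partial_h-\partial_\xi$ to the joint density of $(h,\xi,m_1,\dots,m_K)$ multiplies it by
$$Z=\frac{\lambda'(h)}{\lambda(h)}-\frac{\lambda'(\xi)}{\lambda(\xi)}+\sum_{k:\,\dot p_k\not\equiv0}\frac{\dot p_k\,(m_k-p_k)}{p_k(1-p_k)}.$$
Since $\lambda(\pm\delta)=0$, integration by parts gives $E[(\hat h-h)Z]=1$. The terms of $Z$ are centered and uncorrelated, and $\int\lambda'^2/\lambda=\pi^2/\delta^2$. The Cauchy–Schwarz inequality gives (3). ∎

**Remark 2:** A sensor whose mean $p_k$ depends only on $h+\xi$ contributes nothing to (3). We shall place $\xi$ in the noise pdfs so that this happens, with high probability, for every quantizer that is not nearly affine.

**Example 3:** A *ramp system* $\mathcal R$ is a finite family of disjoint bounded open intervals, called ramps. Its quantizer is $q(x)=(x-a)/(b-a)$ on each $(a,b)\in\mathcal R$, and zero elsewhere. For $u>0$, define
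$$J_{\mathcal R,u}(\theta)=\begin{cases}\dfrac1{(\theta-a)(b-\theta)},&\text{if }(\theta-u,\theta+u)\subset(a,b)\in\mathcal R,\\[2mm]0,&\text{if there is no such ramp.}\end{cases} \tag{4}$$
Note that $J_{\mathcal R,u}\le u^{-2}$. Suppose the first case of (4) holds with $u=U$. Then, for every admissible noise pdf, $y_k=a+(b-a)m_k$ has mean $\theta$ and variance $1/J_{\mathcal R,U}(\theta)$.

Short ramps therefore give more information, but at fewer parameter values. The best compromise is measured by
$$W(u,v)=\sup\ \inf_{|\theta|\le v}\ \sum_{i=1}^n\mu_iJ_{\mathcal R_i,u}(\theta),\qquad C(v)=\frac1{W(1,v)}. \tag{5}$$
The supremum is over all $n$, all ramp systems $\mathcal R_1,\dots,\mathcal R_n$, and all probability vectors $\mu$. The single ramp $(-1-v,1+v)$ shows that $C(v)\le(1+v)^2$, and clearly $C(v)\ge1$. Rescaling gives
$$W(u,uv)=\frac1{u^2C(v)}. \tag{6}$$

The risks scale in the same way, so **we take $U=1$ in all proofs**. We write $\phi_\eta(x)=\eta^{-1}\phi(x/\eta)$, where $\phi$ is a fixed symmetric, infinitely differentiable pdf supported in $[-1,1]$.

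## III. PERFORMANCE BOUNDS FOR DETERMINISTIC QUANTIZERS

**Theorem 4:** For every $K$,
$$R_{\rm det}(K)\ge\min\{U^2/4,\,V^2\},$$
and $R_{\rm det}(K)$ converges to the right-hand side as $K\to\infty$.

*Proof:* Fix $S_1,\dots,S_K$ and $\Gamma$. Almost every real number is a Lebesgue point of all the indicators $1_{S_k}$. Take two such points $\theta<\theta'$ in $[-V,V]$ with $d=\theta'-\theta<1$, and let $0<\eta<1-d$. We choose the noise pdfs under $\theta$ and under $\theta'$ one sensor at a time.

If $1_{S_k}(\theta)=1_{S_k}(\theta')$, use $\phi_\eta$ under both parameters. The two means of $m_k$ then have the same limit as $\eta\to0$.

Otherwise, consider under $\theta$ the event $\{m_k=1_{S_k}(\theta')\}$. With noise pdf $\phi_\eta$, its probability tends to $0$. The pdf
$$\frac{1-\eta}{1-\eta+d}\,\phi_\eta(x-d)+\frac{d}{1-\eta+d}\,\phi_\eta(x+1-\eta)$$
also has zero mean and support in $[-1,1]$. With this pdf, the probability of the event has lower limit at least $1/(1+d)>1/2$. For small $\eta$, some mixture of the two pdfs therefore makes $m_k$ a fair bit. The reflected construction makes $m_k$ a fair bit under $\theta'$.

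Let $P$ and $P'$ be the resulting laws of the message vector $m$. Their total variation distance tends to zero as $\eta\to0$. The sum of the two MSEs is at least
$$\sum_m\min\{P(m),P'(m)\}\big[(\Gamma(m)-\theta)^2+(\Gamma(m)-\theta')^2\big]\ge(1-o(1))\frac{d^2}2.$$
Hence the worst-case MSE is at least $d^2/4$. Since $d$ can be taken arbitrarily close to $\min\{1,2V\}$, the lower bound follows.

If $V\le1/2$, the estimate $\hat\theta=0$ attains the bound. If $V>1/2$, take $S_k=(\tau_k,\infty)$ with $\tau_k=-V+2Vk/K$. Let $T$ be the largest $\tau_k$ with $m_k=1$, or $-V$ if there is none, and put $\hat\theta=T-1/2$. Almost surely $T\le\theta+1$.

Fix $\varepsilon>0$. If $\tau_k\le\theta-\varepsilon$ and $p=\Pr(m_k=1)$, then
$$\theta=Ex_k\le(1-p)(\theta-\varepsilon)+p(\theta+1),$$
so $1-p\le1/(1+\varepsilon)$. The event $T<\theta-2\varepsilon$ requires that $\theta-2\varepsilon>-V$ and that all sensors with $\tau_k\in[\theta-2\varepsilon,\theta-\varepsilon]$ send $0$. Its probability is therefore at most $(1+\varepsilon)^{-\lfloor\varepsilon K/(2V)\rfloor}$. Outside this event the error is at most $1/2+2\varepsilon$, and it never exceeds $2V+1/2$. Letting $K\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎

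**Remark 5:** In this proof, the means of $\Gamma(m)$ under $P$ and $P'$ become arbitrarily close. Thus no deterministic DES is unbiased on a parameter interval for all $f_1,\dots,f_K$. This is why we use the minimax criterion (2) in place of a pointwise CRLB. Theorem 4 also shows that $O(1/K)$ guarantees for deterministic schemes, such as the one in [1], need a further assumption such as a common noise pdf. The failure resembles that of deterministic codes on arbitrarily varying channels [13].

## IV. PERFORMANCE BOUNDS FOR RANDOMIZED QUANTIZERS

Randomization restores the rate $1/K$. Our main result gives the constant.

**Theorem 6:** Fix $U,V>0$, and let $N=N_K\ge1$.

(a) If $N/K\to0$, and in particular if $N=1$, then $K\,R(K,N)\to C(V/U)\,U^2$.

(b) If $N/K\to\infty$, then $K\,R(K,N)\to U^2$.

We first construct schemes that attain these constants and then prove the converse.

### A. Upper Bounds

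Both schemes use a coarse estimate at the FC to interpret bits that were produced without knowledge of it. This arrangement is taken from [10], [11], and [14].

Fix $\eta>0$ and put $u=1+2\eta$. Let $K_0=\lceil\sqrt K\rceil$ pilot sensors use the single ramp $(-V-1,V+1)$, regardless of the seed. Average their values $y_k$ from Example 3, and let $t$ be the projection of this average onto $[-V,V]$. By Hoeffding's inequality,
$$\Pr(|t-\theta|>\eta)\le2\exp\Big(-\frac{K_0\eta^2}{2(V+1)^2}\Big)=o(1/K).$$
The final estimate is also projected onto $[-V,V]$, which cannot increase its error. The event $|t-\theta|>\eta$ thus contributes $o(1/K)$ to the MSE, uniformly in $\theta$ and the pdfs. From now on we condition on a value of $t$ with $|t-\theta|\le\eta$.

*Scheme for (a):* Fix $0<\varepsilon<W(u,uV)$. Choose systems $\mathcal R_1,\dots,\mathcal R_n$ and weights $\mu_i$ that come within $\varepsilon$ of the supremum defining $W(u,uV)$. Assign $\mathcal R_i$ to $\lfloor\mu_i(K-K_0)\rfloor$ of the remaining sensors. For a sensor $k$ with system $\mathcal R_i$, write $J_k=J_{\mathcal R_i,u}(t)$. Since $|t|\le uV$,
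$$\sum_kJ_k\ge(K-K_0)\big(W(u,uV)-\varepsilon\big)-n.$$

If $J_k>0$, a ramp $(a_k,b_k)$ of sensor $k$ contains $(t-u,t+u)$, and hence contains $x_k$. Then $y_k=a_k+(b_k-a_k)m_k$ has mean $\theta$ and variance
$$(\theta-a_k)(b_k-\theta)\le(1+\eta)^2/J_k.$$
The FC forms $\sum_kJ_ky_k/\sum_kJ_k$ over these sensors. Its conditional MSE is at most $(1+\eta)^2/\sum_kJ_k$. Using (6) and letting $\varepsilon,\eta\to0$, we obtain $\limsup KR(K,1)\le C(V)$. This suffices because $R(K,N)\le R(K,1)$.

*Scheme for (b):* We use a periodic version of the partly shared dither of [8, Sec. 5], with the standard pairwise independent seeds [15]. Choose a prime $r$ such that $\Delta=2u/r\le2\eta$, and divide the line into cells $[j\Delta,(j+1)\Delta]$. For $\omega\in\mathbb F_r$, let $q^\omega$ be a continuous function that is linear on each cell with $j\equiv\omega\pmod r$ and constant on all other cells. On successive cells of the first kind, it goes alternately from $0$ to $1$ and from $1$ to $0$.

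Let $D=\lceil\log_rK\rceil$, and give the sensors distinct labels $\mathbf c_k\in\mathbb F_r^D$. The seed $(s_0,\mathbf s)$ is uniform on $\mathbb F_r\times\mathbb F_r^D$. It has at most $r^2K$ values, which is at most $N$ for large $K$. Each nonpilot sensor uses $q^{\omega_k}$, where $\omega_k=s_0+\langle\mathbf c_k,\mathbf s\rangle$. These phases are uniform and pairwise independent, and they are independent of $t$.

Let $A$ be the largest multiple of $\Delta$ not exceeding $t-1-\eta$. The interval $[A,A+2u]$ contains all observations and consists of $r$ cells. Exactly one of these has $j\equiv\omega_k$. The FC sets $\tilde m_k=m_k$ if $q^{\omega_k}$ increases on that cell, and $\tilde m_k=1-m_k$ otherwise.

Given $x_k$ and $\omega_k$, the mean of $\tilde m_k$ is the fraction of that cell lying to the left of $x_k$. Its average over $\omega_k$ is $(x_k-A)/(2u)$. The variables $A+2u\tilde m_k$ are therefore pairwise independent, with mean $\theta$ and variance at most $u^2$. Their average has conditional MSE at most $u^2/(K-K_0)$. Letting $\eta\to0$ gives $\limsup KR(K,N)\le1$.

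### B. Nearly Affine Quantizers

Fix $c>0$ and a continuous function $g:\mathbb R\to[0,1]$. Let
$$\ell_\theta(x)=\bar p+\sigma(x-\theta)$$
be the affine function that agrees with $g$ at $\theta\pm c$. We call it the chord of $g$ at $\theta$. Put $i_g(\theta)=\sigma^2/(\bar p(1-\bar p))$, with $i_g(\theta)=0$ if $\sigma=0$. Because $c|\sigma|\le\min\{\bar p,1-\bar p\}$, we have
$$i_g(\theta)\le\min\{c^{-2},\,2|\sigma|/c\}. \tag{7}$$
We say that $\theta$ is *$\gamma$-straight* for $g$ if $|g-\ell_\theta|\le\gamma$ on $[\theta-c,\theta+c]$.

**Lemma 7:** Let $0<u<c$, $V>0$, and $\varepsilon>0$. There is a $\gamma>0$, depending only on these numbers, with the following property. For every continuous $g:\mathbb R\to[0,1]$, some ramp system $\mathcal R$ satisfies
$$i_g(\theta)\le J_{\mathcal R,u}(\theta)+\varepsilon$$
at all $\gamma$-straight points $\theta\in[-V,V]$.

*Proof:* The set $\mathcal A$ of $\gamma$-straight points in $[-V,V]$ is compact. Let $\mathcal R$ consist of the connected components of $\bigcup_{\theta\in\mathcal A}(\theta-u,\theta+u)$. There are finitely many. Each has the form $(a,b)=(\alpha-u,\beta+u)$ with $\alpha,\beta\in\mathcal A$.

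Call two points of $\mathcal A$ neighbors if their distance is less than $2u$. The chords at two neighbors differ by at most $2\gamma$ on a subinterval of $[-V-c,V+c]$ of length $2(c-u)$. Their slopes thus differ by at most $2\gamma/(c-u)$.

Any two points of $\mathcal A$ in the same component are joined by a chain of neighbors. In a shortest chain, the points of even index are pairwise at least $2u$ apart, so there are at most $1+2V/u$ steps. Consequently, any two chords from one component differ on $[-V-c,V+c]$ by at most
$$\zeta=2\gamma\Big(1+\frac{2(V+c)}{c-u}\Big)\Big(1+\frac{2V}u\Big).$$
Take $\gamma$ small enough that $\sqrt\zeta<u$.

Let $\theta\in\mathcal A\cap(a,b)$. Since $u<c$, both $\ell_\alpha(a)$ and $\ell_\beta(b)$ lie in $[0,1]$. Hence $\ell_\theta(a)$ and $\ell_\theta(b)$ lie in $[-\zeta,1+\zeta]$. Also, $\theta-a\ge u$ and $b-\theta\ge u$. If $\sigma\ge\sqrt\zeta$, it follows that
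$$\bar p\ge\sigma(\theta-a)-\zeta\ge\sigma(\theta-a)\big(1-\sqrt\zeta/u\big),$$
$$1-\bar p\ge\sigma(b-\theta)-\zeta\ge\sigma(b-\theta)\big(1-\sqrt\zeta/u\big).$$
Thus $i_g(\theta)\le(1-\sqrt\zeta/u)^{-2}J_{\mathcal R,u}(\theta)$. The same bound holds for $\sigma\le-\sqrt\zeta$, by replacing $g$ with $1-g$. If $|\sigma|<\sqrt\zeta$, then (7) gives $i_g(\theta)\le2\sqrt\zeta/c$. Since $J_{\mathcal R,u}\le u^{-2}$, a sufficiently small $\gamma$ works in all three cases. ∎

### C. Lower Bounds

**Lemma 8:** If $N/K\to0$, then $\liminf KR(K,N)\ge C(V/U)U^2$. For every sequence $N=N_K$, we have $\liminf KR(K,N)\ge U^2$.

*Proof:* Fix $\eta\in(0,1/4)$ and $\varepsilon\in(0,1)$. Put $c=1-2\eta$ and $u=1-3\eta$, and take $\gamma$ from Lemma 7. Let $\Lambda=\int|\phi_\eta'|$. Choose points $t_1,\dots,t_M\in[-c,c]$ so that every point of $[-c,c]$ is within $\gamma/(4\Lambda)$ of one of them.

Set $\rho=\varepsilon/(8M)$, and choose a continuously differentiable function $\psi$ such that
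$$|\psi|\le\rho,\qquad 0\le\psi'\le1,\qquad\psi(z)=z\ \text{ for }|z|\le\rho/2.$$
None of these choices depends on $K$, $N$, or the DES. Finally, let
$$0<\delta\le\min\{\eta,\ 3\eta V,\ c\varepsilon/2\}. \tag{8}$$

*Step 1: Choice of a location.* Consider any DES. The smoothed quantizers $g_{k,s}=q_{k,s}*\phi_\eta$ take values in $[0,1]$ and are $\Lambda$-Lipschitz. Let $\mathcal R_{k,s}$ be the ramp system that Lemma 7 assigns to $g_{k,s}$. The weights $w_s/K$ form a probability vector on the pairs $(k,s)$. By (5), there is a $\theta_0\in[-uV,uV]$ with
$$\frac1K\sum_{k,s}w_sJ_{\mathcal R_{k,s},u}(\theta_0)\le W(u,uV)+\varepsilon. \tag{9}$$

Write the chord of $g_{k,s}$ at $\theta_0$ as $\bar p_{k,s}+\sigma_{k,s}(x-\theta_0)$, and define the deviation
$$d_{k,s}(t)=g_{k,s}(\theta_0+t)-\bar p_{k,s}-\sigma_{k,s}t.$$
Call the pair $(k,s)$ *bent* if $\theta_0$ is not $\gamma$-straight for $g_{k,s}$. The function $d_{k,s}$ is $2\Lambda$-Lipschitz. For each bent pair, we can therefore choose an index $j(k,s)$ with $|d_{k,s}(t_{j(k,s)})|\ge\gamma/2$. Put
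$$\kappa_{k,s}=\frac{\sigma_{k,s}}{d_{k,s}(t_{j(k,s)})}. \tag{10}$$
Since $|\sigma_{k,s}|\le1/(2c)$, we have $|\kappa_{k,s}|\le1/(c\gamma)$.

*Step 2: A prior on the parameter and the pdfs.* Let $h,\xi_1,\dots,\xi_N$ be independent with pdf $\lambda$, and independent of the seed. There is one nuisance variable for each seed value, because the pdfs cannot depend on the realized seed. Define
$$z_{k,j}=\sum_{s:\ (k,s)\text{ bent},\ j(k,s)=j}\kappa_{k,s}\,\xi_s.$$
The $\xi_s$ are centered and bounded by $\delta$, so Chebyshev's inequality gives
$$\Pr(|z_{k,j}|>\rho/2)\le\frac{4N\delta^2}{c^2\gamma^2\rho^2}. \tag{11}$$

Let $e_t$ be the unit mass at $t$. For $|t|\le c$, let $B_t$ be the probability law on $\{-c,c\}$ with mean $t$. Put
$$P_k=B_h+\sum_{j=1}^M\big(\rho+\psi(z_{k,j})\big)\big(e_{t_j}-B_{t_j}\big). \tag{12}$$
Each difference $e_{t_j}-B_{t_j}$ has zero mass and zero first moment. The coefficients in the sum are nonnegative and total at most $\varepsilon/4$. By (8), $B_h$ gives mass at least $1/2-\varepsilon/4$ to each of $\pm c$. Hence $P_k$ is a probability law with mean $h$, and it gives mass at least $(1-\varepsilon)/2$ to each of $\pm c$.

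Given $(h,\xi_1,\dots,\xi_N)$, set $\theta=\theta_0+h$, and let the variables $x_k-\theta_0$ be independent with pdfs $P_k*\phi_\eta$. Then $|\theta|\le uV+\delta\le V$. The noise $x_k-\theta$ has a smooth zero-mean pdf and is bounded by $c+\eta+\delta\le1$. Every draw from this prior is thus an instance of (1), and the worst-case MSE is at least the MSE averaged over the prior.

*Step 3: The information in each bit.* Condition on the seed $s$ and on all $\xi_{s'}$ with $s'\ne s$. By (12), the mean of $m_k$, as a function of $(h,\xi_s)$, is
$$p_k=\bar p_{k,s}+\sigma_{k,s}h+\sum_{j=1}^M\big(\rho+\psi(z_{k,j})\big)d_{k,s}(t_j).$$
Using (10), we find
$$\dot p_k=(\partial_h-\partial_{\xi_s})p_k=\begin{cases}\sigma_{k,s}\big(1-\psi'(z_{k,j(k,s)})\big),&\text{if }(k,s)\text{ is bent},\\ \sigma_{k,s},&\text{otherwise.}\end{cases}$$
If $\sigma_{k,s}=0$, then $\dot p_k\equiv0$. Otherwise $0<\bar p_{k,s}<1$, and the masses of $P_k$ at $\pm c$ give
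$$p_k\ge(1-\varepsilon)\bar p_{k,s},\qquad1-p_k\ge(1-\varepsilon)(1-\bar p_{k,s}). \tag{13}$$
Proposition 1 therefore applies with $\xi=\xi_s$ and $\hat h=\hat\theta-\theta_0$.

For a pair that is not bent, (13) and Lemma 7 give
$$I_k\le(1-\varepsilon)^{-2}\big(J_{\mathcal R_{k,s},u}(\theta_0)+\varepsilon\big).$$
For a bent pair, $\dot p_k$ vanishes when $|z_{k,j(k,s)}|\le\rho/2$, and always $|\dot p_k|\le|\sigma_{k,s}|$. By (7) and (13),
$$I_k\le(1-\varepsilon)^{-2}c^{-2}\,1\{|z_{k,j(k,s)}|>\rho/2\}.$$

*Step 4: Averaging.* Average (3) over the conditioning variables, and apply Jensen's inequality to $x\mapsto1/x$. With (9) and (11), this gives a bound that does not depend on the DES:
$$K\,R(K,N)\ge\left[\frac{2\pi^2}{K\delta^2}+\frac1{(1-\varepsilon)^2}\Big(W(u,uV)+2\varepsilon+\frac{4N\delta^2}{c^4\gamma^2\rho^2}\Big)\right]^{-1}. \tag{14}$$
Choose $\delta=(NK)^{-1/4}$, which satisfies (8) for large $K$. Both $1/(K\delta^2)$ and $N\delta^2$ then equal $\sqrt{N/K}$. If $N/K\to0$, (6) and (14) yield
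$$\liminf_{K\to\infty}KR(K,N)\ge\frac{(1-\varepsilon)^2}{(u^2C(V))^{-1}+2\varepsilon}.$$
Letting $\varepsilon,\eta\to0$ proves the first claim.

For the second claim, take $\theta_0=0$ and $P_k=B_h$. Then $\dot p_k=\sigma_{k,s}$, and (13) still holds. By (7), $I_k\le(1-\varepsilon)^{-2}c^{-2}$ for every sensor and every seed. Apply (3) with $\delta=K^{-1/4}$, and let $K\to\infty$ and then $\varepsilon,\eta\to0$. ∎

Lemma 8 and the schemes of Section IV-A prove Theorem 6.

**Remark 9:** Very small differences between the sensors suffice for the converse. Since $|\psi(z)|\le|z|$, the noise pdfs constructed from (12) satisfy $\|f_k-f_l\|_1\le4N\delta/(c\gamma)$. Suppose that $N$ is fixed and that the supremum in (2) is restricted by
$$\max_{k,l}\|f_k-f_l\|_1\le\beta_K,\qquad\text{where }\sqrt K\,\beta_K\to\infty.$$
Then Theorem 6(a) still holds, as one sees by taking $\delta=\min\{K^{-1/4},\,c\gamma\beta_K/(4N)\}$ in (14).

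## V. EVALUATION OF THE CONSTANT

Define
$$C_\infty=\min_{L>2}\frac{L^2}{2\ln(L-1)}=6.476\ldots$$
The minimum is attained at the root $L_*=3.093\ldots$ of $L=2(L-1)\ln(L-1)$.

**Proposition 10:** The function $C$ is nondecreasing. For all $v>0$,
$$\frac{v}{1+v}\,C_\infty\le C(v)\le\min\Big\{C_\infty,\ (1+v)^2-\frac{v^3(4+3v)}{6(1+v)^2}\Big\}. \tag{15}$$
For $0<v\le1$,
$$C(v)\ge(1+v)^2-2(1+v)\int_0^v\frac{t^2\,dt}{(1+t)^2}\ge(1+v)^2-\frac23v^3. \tag{16}$$
In particular, $1<C(v)<(1+v)^2$ for all $v>0$. Moreover, $C(v)=(1+v)^2-\frac23v^3+O(v^4)$ as $v\to0$, and $C(v)\to C_\infty$ as $v\to\infty$.

*Proof:* Monotonicity is immediate from (5). Write $J=J_{\mathcal R,1}$. A ramp shorter than $2$ contributes nothing to $J$. A ramp of length $L\ge2$ contributes
$$\int_1^{L-1}\frac{dx}{x(L-x)}=\frac{2\ln(L-1)}L\le\frac L{C_\infty} \tag{17}$$
to $\int J$, with equality at $L=L_*$.

We begin with the upper bounds. Tile the line by ramps of length $L_*$, and give equal weight to the $n$ translates of this tiling by multiples of $L_*/n$. Keep only the ramps that meet $[-v,v]$. The average of $J(\theta)$ is $1/L_*$ times a Riemann sum for the integral in (17). It converges to $1/C_\infty$ uniformly on $[-v,v]$, so $C(v)\le C_\infty$.

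Next, let $\nu$ be the probability measure on $[0,v]$ with $\nu([t,v])=1-t^2/(1+v)^2$ for $0\le t\le v$. Give the single ramp $(-1-y,1+y)$ the unnormalized weight $(1+y)^2\nu(dy)$. For $|\theta|\le v$, the weighted information is
$$\int_{[|\theta|,v]}\frac{(1+y)^2}{(1+y)^2-\theta^2}\,\nu(dy)\ge\frac{\nu([|\theta|,v])}{1-\theta^2/(1+v)^2}\ge1. \tag{18}$$
The total weight is
$$1+\int_0^v2(1+t)\Big(1-\frac{t^2}{(1+v)^2}\Big)dt=(1+v)^2-\frac{v^3(4+3v)}{6(1+v)^2}.$$
To obtain a finite mixture, move the mass of $\nu$ upward to a fine grid in $[0,v]$ that contains $v$. This preserves (18) and changes the total weight arbitrarily little. Normalizing proves the upper bound in (15).

For the lower bounds, let $\Pi$ be a finite measure on $[-v,v]$ such that $\int J\,d\Pi\le1$ for every ramp system. Integrating the sum in (5) against $\Pi$ shows that
$$C(v)\ge\Pi([-v,v]). \tag{19}$$
In checking the condition on $\Pi$, we may intersect all ramps with $(-v-1,v+1)$, since this does not decrease $J$ on $[-v,v]$. Their total length is then at most $2v+2$. By (17), the constant density $C_\infty/(2v+2)$ satisfies the condition, which proves the lower bound in (15).

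Now let $v<1$, and take
$$\Pi=(1-v^2)\,e_0+(1+v)\chi(\theta)\,d\theta\quad\text{on }[-v,v],\qquad\chi(\theta)=1-\frac{\theta^2}{(1+|\theta|)^2}.$$
Points at which two different ramps contribute to $J$ are at least $2$ apart. Hence at most one ramp contributes on $[-v,v]$, and there are two cases.

1) If $J(0)=0$, the contributing ramp has length $L\le2+v<3$. Since $\ln(L-1)/L$ increases on $[2,3]$, (17) gives $\int J\,d\Pi\le\frac43\ln2<1$.

2) If $J(0)>0$, by symmetry we may write the ramp as $(-a,b)$ with $1\le a\le b\le1+v$. Then $J$ vanishes outside $[1-a,b-1]$, and on this interval
$$H(\theta):=ab\,J(\theta)=\frac1{(1+\theta/a)(1-\theta/b)}.$$
For $0\le\theta\le a-1$, we have
$$\frac{H(\theta)+H(-\theta)}2=\frac{1-\theta^2/(ab)}{(1-\theta^2/a^2)(1-\theta^2/b^2)}\le\frac1{1-\theta^2/a^2}\le\frac1{\chi(\theta)}.$$
For $a-1\le\theta\le b-1$, the inequalities $a\le1+\theta\le b$ give $H(\theta)\le1/\chi(\theta)$ directly. Therefore
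$$ab\int J\,d\Pi\le1-v^2+(1+v)(a+b-2)=ab-(1+v-a)(1+v-b)\le ab.$$

Thus (19) applies. The mass of $\Pi$ is the middle expression in (16), which proves the first inequality there for $v<1$. The case $v=1$ follows by monotonicity, on letting $v\uparrow1$. The second inequality in (16) holds because $t^2/(1+t)^2$ is at most the derivative of $t^3/(3(1+t))$. The remaining assertions follow from (15), (16), and monotonicity. ∎

As an illustration, take $V=U$. The earlier lower and upper bounds are $0.25\,U^2/K$ and $4\,U^2/K$. With local randomization, Theorem 6 and Proposition 10 show that the minimax MSE is asymptotic to $C(1)U^2/K$, where
$$3.54<8\ln2-2\le C(1)\le89/24<3.71.$$
With deterministic quantizers, it is never below $U^2/4$.

## VI. CONCLUDING REMARKS

For independent bounded noises with unequal pdfs and fixed $U,V$, the minimax MSE of a one-bit DES has three asymptotic values. It tends to $\min\{U^2/4,V^2\}$ without randomization. It is asymptotic to $C(V/U)U^2/K$ with local randomization and a seed of $o(K)$ values, and to $U^2/K$ when the number of seed values grows faster than $K$. Since $C(v)>1$, the last transition occurs at about $\log_2K$ shared bits for the whole network.

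We have not determined the constant when $N$ is proportional to $K$, and we have no closed form for (5) at a fixed $v>0$. The converses in Theorems 4 and 6(a) use unequal pdfs and make no claim about exactly identically distributed noise.
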